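# Sharp Bounds on Rigidity and Entanglement of Random Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape function of a pair of finite-valued random variables has a lower bound that depends only on the entropies of the pair. Matveev's rigidity $\mathcal R\in[0,1]$ equals $1$ when this bound is attained. We show that this never happens when $H(X|Y)$, $H(Y|X)$ and $I(X:Y)$ are positive. Over all such pairs in which $X$ takes at most $N$ values, the supremum of the rigidity is $1-(2+o(1))/(\sqrt N\log N)$. For the related notion of entanglement the bound is exact. If both variables take at most $N=q^2+q+1\ge21$ values, the entanglement is at most $\log\frac{N}{q+1}$, with equality precisely for a uniformly random flag in a projective plane of order $q$. Finally, when the three entropies grow in fixed positive proportions and the alphabets grow at most exponentially, we find the optimal exponential rate at which the shape can approach its lower bound.

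## 1. Rigidity, entanglement and their relation to projective planes

For a pair $(X,Y)$ of finite-valued random variables put
$$a:=H(X|Y),\qquad b:=H(Y|X),\qquad c:=I(X:Y),$$
and call the pair *nondegenerate* if $a,b,c>0$. Its *shape function*, due to Matveev and Romashchenko [MR26b], is
$$\mathcal S(\alpha,\beta):=\sup_W\big\{\alpha H(X|W)+\beta H(Y|W)-I(X:Y|W)\big\},\qquad(\alpha,\beta)\in[0,1]^2 .$$
With $\gamma:=1-\alpha-\beta$, it lies between
$$\mathcal S_{\min}:=\max\{\alpha a,\ \beta b,\ \alpha a+\beta b-\gamma c\}\quad\text{and}\quad\mathcal S_{\max}:=\max\{\alpha a+\beta b,\ \alpha a+\beta b-\gamma c\}.$$

Matveev [Mat26] identifies the shape of a pair uniformly supported on a homogeneous graph with the log-norm of the incidence form. He also defines the *rigidity* of a nondegenerate pair,
$$\mathcal R(X,Y):=\frac{\mathcal S_{\max}-\mathcal S}{\mathcal S_{\max}-\mathcal S_{\min}}(\alpha_0,\beta_0),$$
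where $(\alpha_0,\beta_0)$ is the apex at which the three affine pieces of $\mathcal S_{\min}$ agree. The value $1$ corresponds to *rigid* pairs, those with $\mathcal S=\mathcal S_{\min}$. A related quantity is the *entanglement* of [MR26b],
$$\mathcal E(X,Y):=\inf_W\big\{I(X:W|Y)+I(Y:W|X)+I(X:Y|W)\big\}.$$

Approximately rigid pairs are known. Muchnik [Muc98] showed that the mutual information of a point and an incident line cannot be extracted. Strings with asymptotically minimal profile were constructed in [Che+02], and from random graphs in [Raz11]. For balanced expanders, [MR26b] proves $\mathcal S\le\mathcal S_{\min}+O(\log H(XY))$. For planes with $N$ points this gives $1-\mathcal R=O(\log\log N/\log N)$.

In this article we determine how far such estimates can be improved. Our bounds do not assume that the pair is uniform on its support.

**Theorem A.** *No nondegenerate pair is rigid. Moreover, as $N\to\infty$,*
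$$\sup\mathcal R(X,Y)=1-\frac{2+o(1)}{\sqrt N\,\log N},$$
*where the supremum is over nondegenerate pairs in which $X$ takes at most $N$ values. The same holds if both variables take at most $N$ values.*

The examples are *flag pairs*, that is, uniformly random incident point–line pairs in finite projective planes. For the entanglement they are exactly optimal, and this property characterizes them.

**Theorem B.** *Let $N\ge21$ be an integer, and write $N=q^2+q+1$ with $q\ge4$ real. If $X$ takes at most $N$ values, then*
$$\mathcal E(X,Y)\le\log\frac N{q+1}.$$
*If $Y$ also takes at most $N$ values, then equality holds if and only if $q$ is an integer and $(X,Y)$ is the flag pair of a projective plane of order $q$.*

The third theorem treats all proportions of the entropies. Put
$$\kappa(a,b,c):=\min\Big\{\frac{ab}c,\ \frac{bc}a,\ \frac{ca}b\Big\}.$$

**Theorem C.** *Fix $\bar a,\bar b,\bar c>0$ and let $\bar\kappa:=\kappa(\bar a,\bar b,\bar c)$. Let $(X_n,Y_n)$ be pairs with $(a,b,c)=n(\bar a,\bar b,\bar c)+o(n)$, such that $X_n$ takes $e^{O(n)}$ values. Then*
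$$\|\mathcal S-\mathcal S_{\min}\|_\infty\ge e^{-\bar\kappa n-o(n)} .$$
*There is such a sequence, uniformly supported on biregular graphs, with $\|\mathcal S-\mathcal S_{\min}\|_\infty\le n^{O(1)}e^{-\bar\kappa n}$.*

Along the way we prove that every flag pair has $\mathcal E=I(X:Y)$. The spectral bound conjectured in [MR26a] and proved in [MR26b] gives this up to $O(\log\log N)$. The exact value comes from the sharp $L^{3/2}\to L^3$ inequality for the Radon transform of a finite projective plane. Over finite fields the endpoint Radon inequality was known up to a constant factor, see [Koh12]. The sharp Euclidean version is due to Christ [Chr11] and Drouot [Dro14].

Section 2 fixes notation, and Section 3 contains the Radon inequality. In Section 4 we construct extensions of an arbitrary pair, and in Section 5 we estimate norms of random lifts. The theorems are proved in Section 6, which ends with an application to a question of Zhang.

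## 2. Notation, conventions, recollections

### 2.1 Notation

Logarithms are natural and $h$ is the binary entropy function. The alphabets of $X,Y$ are $\mathsf X,\mathsf Y$. We write $p(x)$, $p(x|y)$, etc., for probabilities. Lebesgue norms of functions on $\mathsf X$ and $\mathsf Y$ are taken with respect to the laws of $X$ and $Y$. For an extension $(X,Y,W)$ put
$$a_W:=H(X|YW),\qquad b_W:=H(Y|XW),\qquad c_W:=I(X:Y|W).$$

### 2.2 Rigidity and entanglement

In this notation $\mathcal S=\sup_W\{\alpha a_W+\beta b_W-\gamma c_W\}$ and $\mathcal E=a+b-3\mathcal S(\frac13,\frac13)$. A constant $W$ shows that $\mathcal E\le c$.

For a nondegenerate pair the apex is determined by
$$\alpha_0a=\beta_0b=\gamma_0c=\sigma,\qquad\sigma:=(1/a+1/b+1/c)^{-1}.$$
There $\mathcal S_{\min}=\sigma$ and $\mathcal S_{\max}=2\sigma$. Hence the *defect* $\rho:=1-\mathcal R\in[0,1]$ satisfies
$$1+\rho=\sup_W\Big\{\frac{a_W}a+\frac{b_W}b-\frac{c_W}c\Big\}.\tag{1}$$
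Equivalently,
$$\mathcal R=\inf_W\Big\{\frac{I(X:W|Y)}a+\frac{I(Y:W|X)}b+\frac{I(X:Y|W)}c\Big\}\ \ge\ \frac{\mathcal E}{\max\{a,b,c\}}.\tag{2}$$

The apex cuts the triangle $\{\gamma\ge0\}$ into three triangles, on each of which $\mathcal S_{\min}$ is affine. The function $\mathcal S$ is convex, and it equals $\mathcal S_{\min}$ at the origin and on $\{\gamma\le0\}$. Therefore
$$\|\mathcal S-\mathcal S_{\min}\|_\infty=\sigma\rho.\tag{3}$$

### 2.3 Shapes and norms

Let $Tf(y):=\mathbb E[f(X)\mid Y=y]$. The next lemma is the easy half of the known duality between hypercontractivity and entropy inequalities [AG76, CC09]. For homogeneous graphs it is one half of [Mat26, Theorem A].

**Lemma 2.3.1.** *Let $\alpha,\beta\in(0,1)$, and let $\Lambda$ be the norm of $T:L^{1/(1-\alpha)}\to L^{1/\beta}$. Then $\mathcal S(\alpha,\beta)\le\alpha a+\beta b-\gamma c+\log\Lambda$.*

#### 2.3.2 Proof of Lemma 2.3.1

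For an atom $w$ of $W$ let $f(x):=(p(x|w)/p(x))^{1-\alpha}$ and $g(y):=(p(y|w)/p(y))^{1-\beta}$. By Hölder's inequality $\mathbb E f(X)g(Y)\le\Lambda$. Jensen's inequality then gives
$$\sum_{x,y}p(x,y|w)\log\frac{f(x)g(y)p(x,y)}{p(x,y|w)}\le\log\Lambda .$$
Averaging over $w$ yields $(1-\alpha)I(X:W)+(1-\beta)I(Y:W)-I(XY:W)\le\log\Lambda$, which is the claim. ∎

## 3. The norm of a projective plane

### 3.1 Design pairs

In this section $q\ge2$ is an integer, $k:=q+1$ and $N:=q^2+q+1$. Call $(X,Y)$ a *design pair of order $q$* if $|\mathsf X|=N$ and the following hold:

- given $Y=y$, the variable $X$ is uniform on a $k$-element set $\mathsf B_y$;
- $P[x,x'\in\mathsf B_Y]=1/N$ for all $x\ne x'$.

Summing over $x'$ gives $P[x\in\mathsf B_Y]=k/N$. Thus $X$ is uniform and $c=\log(N/k)$. Flag pairs are design pairs.

**Proposition 3.1.1.** *For a design pair, $\|Tf\|_3\le\|f\|_{3/2}$ for all $f$, and $\mathcal E=I(X:Y)=\log(N/k)$.*

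Constants give equality. In the normalization of [Mat26], the incidence form of every plane of order $q$ therefore has $\|M\|_{3/2,3/2}=(q+1)N^{-1/3}$. The proposition follows from an inequality on a single line.

**Lemma 3.1.2.** *For $u_1,\dots,u_k\ge0$,*
$$N\Big(\sum u_i^2\Big)^3+k^2q\sum u_i^6\le k^3\Big(\sum u_i^3\Big)^2 .$$

#### 3.1.3 Proof of Proposition 3.1.1

We may assume $f=u^2$ with $u\ge0$. Applied on $\mathsf B_y$, the lemma reads
$$Nk\,\big(Tf(y)\big)^3\le\sum_{x\in\mathsf B_y}u_x^6+k\sum_{x\ne x'\in\mathsf B_y}u_x^3u_{x'}^3,$$
where the last sum is over ordered pairs. The expectation of the right-hand side is $\frac kN(\sum_{x\in\mathsf X}u_x^3)^2$. Hence $\mathbb E(Tf)^3\le(\mathbb Ef^{3/2})^2$. Lemma 2.3.1 at $(\frac13,\frac13)$ now gives $\mathcal E\ge c$. ∎

#### 3.1.4 Proof of Lemma 3.1.2

We first reduce to vectors $(U,v,\dots,v)$ with $U\ge v\ge0$. This step is an instance of the equal variable method [Cîr07].

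Consider the arc $U^2+qv^2=\sum u_i^2$, $U\ge v\ge0$. Along it, $U^3+qv^3$ increases strictly with $U$, from the least to the greatest value that a sum of cubes can take for this sum of squares. So one point of the arc has $U^3+qv^3=\sum u_i^3$. Every $u_i$ is at most $U$, since otherwise the power mean inequality for the other $q$ entries would give a larger sum of cubes.

If $v=0$ or $v=U$, then $(u_i)$ is already a permutation of $(U,v,\dots,v)$. Otherwise choose
$$R(t)=t^6-c_3t^3-c_2t^2-c_0\quad\text{with}\quad R(v)=R'(v)=R(U)=0 .$$
By Descartes' rule, a nonzero polynomial with $j$ terms has fewer than $j$ positive roots, counted with multiplicity. Hence the linear system for $c_0,c_2,c_3$ is nonsingular, and $R$ has no further positive roots. So $R\le0$ on $[0,U]$. Summing $R(u_i)\le0$ gives $\sum u_i^6\le U^6+qv^6$.

The lemma now follows from the identity
$$k^3(U^3+qv^3)^2-N(U^2+qv^2)^3-k^2q(U^6+qv^6)=q(U-v)^2(U-qv)^2(U^2+2kUv+qv^2).$$
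Both sides expand to $q\,(U^6-3NU^4v^2+2k^3U^3v^3-3qNU^2v^4+q^3v^6)$. ∎

## 4. Extensions of an arbitrary pair

In Sections 4.1 and 4.2 the pair is nondegenerate and all implied constants are absolute.

### 4.1 Resampling

Let $X'$ be a conditionally independent copy of $X$ given $Y$, as in [ZY98]. Put
$$\pi_X:=P[X'\ne X]=\mathbb E\big[1-p(X|Y)\big]>0,\qquad\kappa_X:=a\cdot\min\{b/c,\ c/b\}.$$
Define $\pi_Y,\kappa_Y$ symmetrically. Then $\kappa(a,b,c)=\min\{\kappa_X,\kappa_Y\}$.

**Proposition 4.1.1.** *We have $\mathcal E<a$ and*
$$\rho\ge\frac1a\log\Big(1+\exp\Big(-\frac{\kappa_X+h(\pi_X)}{\pi_X}\Big)\Big).$$
*The same holds with $b,\kappa_Y,\pi_Y$ in place of $a,\kappa_X,\pi_X$.*

The gain comes from the infinite slope of $h$ at zero, which Csirmaz [Csi23] uses for a different perturbation.

#### 4.1.2 Proof of Proposition 4.1.1

Write $\pi=\pi_X$. Let $F$ be an independent bit with $P[F=1]=\epsilon$. Put $W:=X'$ if $F=1$ and $W:=X$ otherwise. For either value of $F$, the pair $(W,Y)$ is distributed as $(X,Y)$. So $F$ is independent of $WY$, and $H(Y|W)=b$. Consequently $b_W=b-c_W$, and
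$$c_W\le b-H(Y|XWF)=\epsilon\,I(X:Y|X')\le\epsilon\min\{b,c\},$$
$$a_W=H(X|YWF)+I(XYW:F)\ge\epsilon a+I(\mathbf 1_{X\ne W}:F)=\epsilon a+h(\epsilon\pi)-\epsilon h(\pi).$$
Thus $\mathcal E\le a-a_W+2c_W\le a-h(\epsilon\pi)+\epsilon(h(\pi)+2c)$. This is less than $a$ for small $\epsilon$.

Put $u:=(\kappa_X+h(\pi))/\pi$ and $z:=\epsilon\pi$. Substitution in (1) gives $a\rho\ge h(z)-uz$. The choice $z=1/(1+e^u)$ is admissible, because $e^{-u}\le e^{-h(\pi)/\pi}\le\pi$. It gives $a\rho\ge\log(1+e^{-u})$. ∎

### 4.2 Almost rigid pairs

Proposition 4.1.1 is weak when the conditional entropy comes from rare events. The next proposition rules this out for pairs of small defect.

**Proposition 4.2.1.** *Let $|\mathsf X|\le N$, $\eta\in(0,\frac12]$ and $\tau:=(1+2\eta)\max\{1,1/a\}$. Then for some $\delta=O(\eta^{-2}\sqrt\rho\,\log N)$,*
$$\pi_X\ge(1-\delta)\frac{1-e^{-a\tau}}\tau,\qquad\pi_Y\ge(1-\delta)\frac{1-e^{-b\tau}}\tau .$$

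The proof compares four nonnegative random variables of mean one:
$$A:=\frac{-\log p(X|Y)}a,\quad B:=\frac{-\log p(Y|X)}b,\quad A^*:=\frac{-\log p(X)}{H(X)},\quad B^*:=\frac{-\log p(Y)}{H(Y)} .$$

**Lemma 4.2.2.** *The $L^1$-distance between any two of $A,B,A^*,B^*$ is $O(\sqrt\rho)$.*

#### 4.2.3 Proof of Proposition 4.2.1

Let $\tau_0:=\max\{1,1/a\}$. For a threshold $t$ put $U:=\mathbf 1_{A^*>t}$ and $V:=\mathbf 1_{B^*>t}$. These are functions of $X$ and of $Y$, respectively. Since $\int_0^\infty P[U\ne V]\,dt=\mathbb E|A^*-B^*|$, we can fix $t\in[(1+\eta)\tau_0,\tau]$ with
$$P[U\ne V]=O\big(\sqrt\rho/(\eta\tau_0)\big).$$

**Step 1.** Split $H(U|Y)=\mathbb E[-\log p(U|Y)]$ according to whether $U=V$. The event $U=V$ contributes at most $P[U\ne V]$, because $-(1-s)\log(1-s)\le s$. On the event $U\ne V$ we have $-\log p(U|Y)\le aA$ and $\min\{A^*,B^*\}\le t$. By Lemma 4.2.2,
$$H(U|Y)/a\le O(\sqrt\rho)+(t+1/a)\,P[U\ne V]=O(\sqrt\rho/\eta).$$
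The extension $W=U$ has $a_W=a-H(U|Y)$, $b_W=b$ and $c_W=c-H(U)+H(U|Y)$. Substituting in (1) and multiplying by $c/(a+c)$, we obtain
$$H(U)/H(X)\le\rho+H(U|Y)/a=O(\sqrt\rho/\eta).$$

**Step 2.** Let $z:=P[U=1]$. Markov's inequality gives $z\le1/(1+\eta)$, so $\log(1/z)\ge\eta/2$. Hence
$$H(X)\,\mathbb E[A^*U]\le z\log\frac Nz\le\Big(1+\frac{2\log N}\eta\Big)H(U).$$
It follows that $\mathbb E(A^*-\tau)_+=O(\eta^{-2}\sqrt\rho\log N)$. By Lemma 4.2.2 the same holds for $A$ and $B$. So $\min\{A,\tau\}$ and $\min\{B,\tau\}$ have mean at least $1-\delta$. By concavity,
$$\pi_X=\mathbb E[1-e^{-aA}]\ge\frac{1-e^{-a\tau}}\tau\,\mathbb E\min\{A,\tau\},$$
and likewise for $\pi_Y$. ∎

#### 4.2.4 Proof of Lemma 4.2.2

Let $\epsilon:=\sqrt\rho\in(0,1]$ and $C:=\frac1c\log\frac{p(X|Y)}{p(X)}$, so that $\mathbb EC=1$. For a function $\xi(X,Y)\in\{\pm1\}$, let $F$ be a random sign with $P[F=+\mid X,Y]=(1+\epsilon\xi)/2$.

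We use the strong data processing inequality for the binary symmetric channel [AG76]: $I(Z:F)\le\epsilon^2I(Z:\xi)$ for every Markov chain $Z-\xi-F$. Applied conditionally, it gives $I(X:F|Y)\le\epsilon^2a$ and $I(Y:F|X)\le\epsilon^2b$.

Write $\mathbf 1_s$ for the indicator of $F=s$. The two numbers $\mathbb E[\mathbf 1_s\log\frac{p(X|YF)}{p(X|Y)}]$ are nonnegative and sum to $I(X:F|Y)$. The same holds with $X$ and $Y$ exchanged. Also $\mathbb E[\mathbf 1_s\log\frac{p(X|F)}{p(X)}]\ge0$. Therefore
$$\begin{aligned}
P[F=s]\,H(X|Y,F=s)&\ge a\,(\mathbb E[\mathbf 1_sA]-\epsilon^2),\\
P[F=s]\,H(Y|X,F=s)&\ge b\,(\mathbb E[\mathbf 1_sB]-\epsilon^2),\\
P[F=s]\,I(X:Y|F=s)&\le c\,\mathbb E[\mathbf 1_sC]+\epsilon^2a .
\end{aligned}$$

First let $\xi$ be the sign of $A-B$. Take $W=(F,Y)$ when $F=+$, and $W=(F,X)$ when $F=-$. Then (1) gives
$$\rho\ge\tfrac\epsilon2\,\mathbb E|A-B|-2\epsilon^2,$$
so $\mathbb E|A-B|\le6\sqrt\rho$.

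Next let $\xi$ be the sign of $A-C$. Take $W=F$ when $F=+$, and $W=(F,X)$ when $F=-$. Then
$$\rho\ge\tfrac\epsilon2\,\mathbb E|A-C|-(3+a/c)\,\epsilon^2 .$$
Since $A-A^*=\frac c{a+c}(A-C)$, we get $\mathbb E|A-A^*|\le8\sqrt\rho$. By symmetry $\mathbb E|B-B^*|\le8\sqrt\rho$. The triangle inequality gives the remaining bounds. ∎

### 4.3 Resampling with noise

For an exact bound we also let $W$ be, with small probability, a uniformly random point. In this subsection $q\ge4$ is real, $N=q^2+q+1$ is an integer, and
$$k:=q+1,\qquad Z:=q^2N,\qquad\lambda:=k\,(2q^3-3q^2+1).$$

**Proposition 4.3.1.** *If $|\mathsf X|\le N$, then*
$$\mathcal E\le\log N-a-\frac\lambda Z(\log k-a).$$
*Equality implies that $q$ is an integer and $(X,Y)$ is a design pair of order $q$.*

Put $K:=q^4-q^2$. For $p\in[0,1]$ define
$$s=s(p):=1+(q^2-1)kp,\qquad t=t(p):=s+Kp=1+(q^3-1)kp,$$
$$\phi(p):=2t\log t-3p\,(s+K)\log\frac{s+K}{q^2}-3(1-p)\,s\log s .$$

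**Lemma 4.3.2.** *We have $\phi(p)\ge\lambda\,p\log(kp)$ on $[0,1]$, with strict inequality unless $p\in\{0,1/k\}$.*

#### 4.3.3 Proof of Proposition 4.3.1

Enlarge $\mathsf X$ to exactly $N$ points, and write $p_{wy}:=P[X=w\mid Y=y]$. Define $W\in\mathsf X$ by
$$P[W=w\mid X=x,Y=y]:=\frac{K\,\mathbf 1_{w=x}+s(p_{wy})}Z .$$
This is a distribution, because $K+N+(q^2-1)k=Z$. Expanding the three terms in the definition of $\mathcal E$ gives
$$\mathcal E\le c-H(W)-3H(W|XY)+2H(W|X)+2H(W|Y).$$

The law of $W$ is a mixture of the law of $X$ and the uniform law. So $H(W)\ge H(X)$, with equality only if $X$ is uniform. With $p=p_{wY}$ in the sums, we also have
$$\begin{aligned}
H(W|XY)&=\log Z-\tfrac1Z\,\mathbb E\sum_w\big[p(s+K)\log(s+K)+(1-p)s\log s\big],\\
H(W|Y)&=\log Z-\tfrac1Z\,\mathbb E\sum_wt\log t,\\
H(W|X)&\le\log\tfrac Zq-\tfrac{3\log q}Z\,\mathbb E\sum_wp(s+K).
\end{aligned}$$
The last line is Gibbs' inequality for the distribution with mass $q^4/Z$ at $w=X$ and mass $q/Z$ at every other point. Combining these and applying Lemma 4.3.2, we get
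$$\mathcal E\le\log N-a-\frac1Z\,\mathbb E\sum_w\phi(p_{wY})\le\log N-a-\frac\lambda Z(\log k-a).$$

Suppose equality holds. Then $X$ is uniform and every $p_{wy}$ is $0$ or $1/k$. So $k$ is an integer and $(X|y)$ is uniform on a $k$-set $\mathsf B_y$. Equality in Gibbs' inequality gives, for $w\ne x$,
$$1+(q^2-1)\,P[w\in\mathsf B_Y\mid X=x]=q .$$
This conditional probability is therefore $1/k$, and $P[w,x\in\mathsf B_Y]=k\,P[w\in\mathsf B_Y,\,X=x]=1/N$. ∎

#### 4.3.4 Proof of Lemma 4.3.2

Write $\phi=2t\log t-3s\log s-3p\,j(s)$, where $j(s):=(s+K)\log\frac{s+K}{q^2}-s\log s$. The derivative $j'(s)=\log\frac{s+K}{q^2s}$ decreases and vanishes at $s=q^2$. So $j\le j(q^2)=2K\log q$. Since $Kp=t-s$,
$$\phi\ge2t\log(t/q^3)-3s\log(s/q^2).$$

Put $z:=kp$ and
$$G_m(z):=\big(1+(m-1)z\big)\log\frac{1+(m-1)z}m-(m-1)\,z\log z .$$
The last inequality says that $\phi-\lambda p\log(kp)\ge D(z)$, where $D:=2G_{q^3}-3G_{q^2}$. Direct calculation gives
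$$G_m(0)=-\log m,\qquad G_m(1)=G_m'(1)=0,\qquad G_m''(z)=-\frac1{z\,\big(z+\frac1{m-1}\big)} .$$
Hence $D(0)=D(1)=D'(1)=0$, and $D''(z)$ has the sign of $z-z_0$, where $z_0:=\frac2{q^2-1}-\frac3{q^3-1}\in(0,1)$.

By strict convexity, $D>0$ on $[z_0,\infty)\setminus\{1\}$. By concavity on $[0,z_0]$, also $D>0$ on $(0,z_0]$. ∎

## 5. Norms of random lifts

### 5.1 The construction

Fix $\bar a,\bar b,\bar c>0$. In this section implied constants, and the small constant $\delta>0$, depend only on these numbers. The value of $\delta$ may change between occurrences. Put
$$d_2:=\lceil e^{n\bar a}\rceil,\quad d_1:=\lceil e^{n\bar b}\rceil,\quad m:=\lceil e^{n\bar c}\rceil,\qquad\mathsf X:=[d_2]\times[m],\quad\mathsf Y:=[d_1]\times[m],$$
where $[m]$ denotes an $m$-element set. Join each fibre $\{i\}\times[m]\subset\mathsf X$ to each fibre $\{j\}\times[m]\subset\mathsf Y$ by an independent, uniformly random perfect matching. A uniform edge $(X,Y)$ of the resulting biregular graph has $a=\log d_2$, $b=\log d_1$ and $c=\log m$.

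Let $(\alpha,\beta)$ be the apex of this pair. Then $\alpha,\beta,\gamma$ have positive limits as $n\to\infty$. Let $p:=1/(1-\alpha)$ and $r:=1/\beta$, so that $p<r$. Let $\Lambda\ge1$ be the norm of $T:L^p\to L^r$.

**Proposition 5.1.1.** *With probability tending to one, $\Lambda\le1+n^{O(1)}e^{-\kappa(a,b,c)}$.*

We use only the following standard properties of the graph.

**Lemma 5.1.2.** *With probability tending to one:*

1. *any two sets $\mathsf A\subset\mathsf X$, $\mathsf B\subset\mathsf Y$ span at most $2|\mathsf A||\mathsf B|/m+O(n)(|\mathsf A|+|\mathsf B|)$ edges;*
2. *distinct vertices of $\mathsf X$ have at most $2d_1/m+O(n)$ common neighbours, and distinct vertices of $\mathsf Y$ have at most $2d_2/m+O(n)$;*
3. *$\|Tf\|_2\le e^{-\delta n}\|f\|_2$ whenever $\mathbb Ef=0$.*

#### 5.1.3 Proof of Proposition 5.1.1

Fix a sequence of graphs with these properties. For probability vectors $\mu,\nu$ on $\mathsf X,\mathsf Y$ put $f:=(|\mathsf X|\mu)^{1-\alpha}$ and $g:=(|\mathsf Y|\nu)^{1-\beta}$. Then $\Lambda$ is the maximum of
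$$\mathbb Ef(X)g(Y)=e^{-\sigma}\sum_{x\sim y}\mu(x)^{1-\alpha}\nu(y)^{1-\beta}.\tag{4}$$
Let $(\mu,\nu)$ be a maximizer. We show that it is either nearly uniform or nearly a star, and then treat the two cases.

**Step 1. Localization.** Give $x$ the level $i=\min\{\lfloor-\log\mu(x)\rfloor,\lfloor a+c\rfloor\}$. Level $i$ has at most $e^{i+1}$ vertices, each of mass at most $e^{-i}$. Define levels $j\le b+c$ on $\mathsf Y$ in the same way. By property 1 and the degree bounds, the number of edges between levels $i$ and $j$ is
$$O\big(e^{i+j-c}+n\min\{e^j,e^{i+b}\}+n\min\{e^i,e^{j+a}\}\big).$$
Since $\alpha a=\beta b=\gamma c=\sigma$, their contribution to (4) is
$$O\big(e^{-\alpha(a+c-i)-\beta(b+c-j)}+n\,e^{-\gamma i-\delta|j-i-b|}+n\,e^{-\gamma j-\delta|i-j-a|}\big).$$
These three terms decay exponentially with the distance of $(i,j)$ from $(a+c,b+c)$, $(0,b)$ and $(a,0)$, respectively.

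Let $\mathsf X_t,\mathsf Y_t$ be the sets of vertices whose level is within $\sqrt n$ of $t$. Up to $o(1)$, the sum (4) comes from the rectangles
$$\mathsf X_{a+c}\times\mathsf Y_{b+c},\qquad\mathsf X_0\times\mathsf Y_b,\qquad\mathsf X_a\times\mathsf Y_0 .$$
For large $n$ their sides are pairwise disjoint.

On the first rectangle $f,g\le e^{\sqrt n}$. By property 3 it contributes at most
$$\mathbb E[f\mathbf 1_{\mathsf X_{a+c}}]\,\mathbb E[g\mathbf 1_{\mathsf Y_{b+c}}]+o(1)\le\mu(\mathsf X_{a+c})^{1-\alpha}\,\nu(\mathsf Y_{b+c})^{1-\beta}+o(1).\tag{5}$$

For the second rectangle, note that $|\mathsf X_0|\le e^{\sqrt n+1}$. For $x\in\mathsf X_0$ let $\mathsf P_x$ be the set of $y\in\mathsf Y_b$ whose only neighbour in $\mathsf X_0$ is $x$. By Hölder's inequality and $d_1^\beta=e^\sigma$, the edges from $x$ to $\mathsf P_x$ contribute at most $\mu(x)^{1-\alpha}\nu(\mathsf P_x)^{1-\beta}$. By property 2 the rectangle has at most $e^{b-\delta n}$ other edges. Each contributes at most $e^{-b+\sqrt n}$, so together they give $o(1)$. The third rectangle is symmetric to the second.

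We have obtained nonnegative numbers $u_l,v_l$ with $\sum u_l\le1$, $\sum v_l\le1$ and
$$1\le\Lambda\le\sum_lu_l^{1-\alpha}v_l^{1-\beta}+o(1)\le\max_l\,(u_lv_l)^{\gamma/2}+o(1).$$
The last step is Hölder's inequality with weights $\beta+\gamma/2$ and $\alpha+\gamma/2$. Hence $\Lambda\to1$, one index has $u_l,v_l\to1$, and the other indices contribute $o(1)$ in total. Passing to subsequences, we may assume that this index always comes from the same rectangle.

**Step 2. The first rectangle.** Here (5) gives $\mathbb Ef\to1$, while $\|f\|_p=1$. Write $f/\mathbb Ef=1+w$, so that $\mathbb Ew=0$ and $w\ge-1$.

For $s>1$ let $\psi_s(t):=(1+t)^s-1-st$. This function is comparable to $t^2$ on $[-1,1]$ and to $t^s$ on $[1,\infty)$. Put
$$\epsilon:=\mathbb E\psi_p(w)=\|1+w\|_p^p-1=o(1).$$
Split $w=w_0+w_1$ with $w_1:=w\mathbf 1_{w>1}$. Then $\mathbb Ew_0^2$, $\mathbb Ew_1^p$ and $|\mathbb Ew_0|=\mathbb Ew_1$ are all $O(\epsilon)$.

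By property 3, $\mathbb E(Tw_0)^2=o(\epsilon)$. Since $\Lambda\le2$, we have $\mathbb E(Tw_1)^r=O(\epsilon^{r/p})=o(\epsilon)$. If $r>2$, Hölder's inequality between this bound and $\mathbb ETw_1=O(\epsilon)$ also gives $\mathbb E(Tw_1)^2=o(\epsilon)$. For $|t_0|\le1$ and $t_1\ge0$,
$$\psi_r(t_0+t_1)=O\big(t_0^2+t_1^r+t_1^{\min\{2,r\}}\big).$$
Therefore $\|1+Tw\|_r^r=1+\mathbb E\psi_r(Tw)\le1+\epsilon$ for large $n$. Consequently $\Lambda\le(1+\epsilon)^{1/r-1/p}\le1$.

**Step 3. The other rectangles.** By symmetry assume that $s:=1-\mu(x_0)\to0$ for some $x_0\in\mathsf X$. Let $\Gamma$ be the set of neighbours $y$ of $x_0$ with $\nu(y)\le2/d_1$, and put $t:=1-\nu(\Gamma)$. We split the edges into three groups.

*Edges at $x_0$.* For $z\ge0$ we have $z^{1-\beta}\le\beta+(1-\beta)z-\delta z\mathbf 1_{z>2}$. Average this over the neighbours of $x_0$, with $z=d_1\nu(y)$. It shows that these edges contribute at most $(1-s)^{1-\alpha}(1-\delta t)$.

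*Other edges ending in $\Gamma$.* Let $D_x$ be the number of common neighbours of $x$ and $x_0$. By Hölder's inequality these edges contribute at most $2s^{1-\alpha}\Theta^\alpha$, where $\Theta:=\sum_{x\ne x_0}(D_x/d_1)^{1/\alpha}$. We have $\sum_xD_x/d_1\le d_2$ and $1/\alpha-1=a/b+a/c$. So property 2 gives
$$\Theta\le e^a\big(O(n)\,e^{-\min\{b,c\}}\big)^{a/b+a/c}=n^{O(1)}e^{-\kappa_X}.$$

*The remaining edges.* By homogeneity they contribute at most $\Lambda s^{1-\alpha}t^{1-\beta}\le2s^\gamma(s+t)=o(s+t)$.

Adding the three bounds, we get for large $n$
$$\Lambda\le1-\delta s+2s^{1-\alpha}\Theta^\alpha\le1+O(\Theta).\qquad∎$$

#### 5.1.4 Proof of Lemma 5.1.2

Each count $Q$ in properties 1 and 2 is a sum of independent hypergeometric or Bernoulli variables. The exponential moments of a hypergeometric variable are at most those of the corresponding binomial variable [Hoe63, Theorem 4]. Hence $\mathbb Ee^Q\le e^{2\mathbb EQ}$ and $P[Q>2\mathbb EQ+t]\le e^{-t}$. There are $e^{O(n)(u+v)}$ pairs of sets of sizes $u,v$, and $e^{O(n)}$ pairs of vertices. A union bound gives both properties.

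For property 3 we use the matrix Bernstein inequality [Tro12, Theorem 1.6]. It states that independent centred $N_1\times N_2$ matrices $Z_i$ of norm at most one satisfy
$$P\Big[\Big\|\sum Z_i\Big\|\ge t\Big]\le(N_1+N_2)\,e^{-t^2/(2v+2t/3)},\qquad v:=\max\Big\{\Big\|\sum\mathbb EZ_iZ_i^{\top}\Big\|,\Big\|\sum\mathbb EZ_i^{\top}Z_i\Big\|\Big\}.$$
Let $M$ be the incidence matrix and $J$ the all-ones matrix. Then $M-J/m$ is such a sum, with one term per matching and $v\le\max\{d_1,d_2\}$. With probability tending to one its norm is $O(\sqrt{n\max\{d_1,d_2\}})$. Dividing by $\sqrt{d_1d_2}$ gives property 3. ∎

## 6. Proofs of the main theorems

### 6.1 Proof of Theorem A

Proposition 4.1.1 gives $\rho>0$, so no nondegenerate pair is rigid.

**The examples.** Let $q$ be the largest prime with $q^2+q+1\le N$. By the prime number theorem, $q=(1-o(1))\sqrt N$. The flag pair of the plane over $\mathbb F_q$ has $a=b=\log(q+1)$ and $0<a-c\le1/q$. By Proposition 3.1.1 and (2), $\mathcal R\ge c/a$. Hence
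$$\rho\le\frac1{q\log q}=\frac{2+o(1)}{\sqrt N\log N}.$$

**The lower bound on the defect.** Let $|\mathsf X|\le N$ with $N$ large, and put $L:=\log N$. We may assume $\rho\le N^{-1/2}$. Apply Proposition 4.2.1 with $\eta=L^{-2}$, so that $\delta=o(L^{-2})$.

We first show that $\pi_X$ and $\pi_Y$ are close to one. Put $\ell:=a/\pi_X$. Since $\kappa_X\le a$ and $h(\pi)/\pi\le1-\log\pi$, Proposition 4.1.1 gives $\rho\ge e^{-1-\ell}/(2\ell)$. Thus $a/\pi_X\ge0.4L$, and likewise $b/\pi_Y\ge0.4L$. On the other hand, Proposition 4.2.1 and the inequality $v/(1-e^{-v})\le1+v$ give
$$\frac a{\pi_X}\le\frac{1+a\tau}{1-\delta},\qquad\frac b{\pi_Y}\le\frac{1+b\tau}{1-\delta}.$$
As $a\tau=(1+2\eta)\max\{a,1\}$, the first inequality forces $a\ge L/3$. Then $\tau=1+2\eta$, and the second forces $b\ge L/3$. Returning to Proposition 4.2.1, we obtain $\pi_X,\pi_Y=1-O(L^{-2})$.

Let $u:=\min\{a,b,c\}$. If $a\le b$ then $\kappa_X\le u$, and if $b\le a$ then $\kappa_Y\le u$. Moreover $\min\{a,b\}+u\le a+c\le L$, so $u\le L/2$. Apply Proposition 4.1.1 on the side with the smaller conditional entropy:
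$$\rho\ge\frac{\log(1+e^{-u-o(1)})}{\min\{a,b\}}\ge(1-o(1))\,\frac{\log(1+e^{-u})}{L-u}.$$
On $[0,L/2]$ the last fraction has logarithmic derivative at most $-\frac12+\frac2L<0$. Its minimum is at $u=L/2$, where it equals $(2-o(1))/(\sqrt N\log N)$. ∎

### 6.2 Proof of Theorem B

Use the notation of Section 4.3, and put $\Delta:=\log k-a$. The bound $\mathcal E\le c\le\log N-a$ and Proposition 4.3.1 give
$$\mathcal E\le\log\frac Nk+\min\Big\{\Delta,\ -\frac{\lambda-Z}Z\,\Delta\Big\}.$$
For $q\ge4$ we have $\lambda-Z=q^2(q^2-2q-4)+q+1>0$. So the minimum is at most zero, which proves the inequality.

Equality forces $\Delta=0$ and equality in Proposition 4.3.1, so the pair is a design pair. Conversely, design pairs give equality by Proposition 3.1.1.

It remains to identify the design pairs with $|\mathsf Y|\le N$. We use the classical linear algebra argument for symmetric designs [Rys50]. Let $M$ be the $N\times|\mathsf Y|$ incidence matrix, and let $D:=\operatorname{diag}(Np(y))$. The design conditions say that $MDM^\top=qI+J$. This matrix is nonsingular, so $M$ is square and invertible. Since $q+N=k^2$ and $M^\top JM=k^2J$,
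$$D^{-1}=M^\top(qI+J)^{-1}M=\tfrac1q\,(M^\top M-J).$$
The diagonal entries on the right equal $1$. Thus $Y$ is uniform and $MM^\top=M^\top M=qI+J$. So $M$ is the incidence matrix of a projective plane of order $q$. ∎

### 6.3 Proof of Theorem C

Since $\sigma=\Theta(n)$, by (3) it suffices to estimate $\rho$.

For the lower bound we may assume $\rho\le e^{-\bar\kappa n/2}$. Proposition 4.2.1 with $\eta=1/n$ then gives $\pi_X,\pi_Y\to1$. By Proposition 4.1.1,
$$\rho\ge e^{-\min\{\kappa_X,\kappa_Y\}-o(n)}=e^{-\bar\kappa n-o(n)}.$$

For the examples take the graphs of Section 5. They satisfy $\kappa(a,b,c)=\bar\kappa n+o(1)$. Lemma 2.3.1 at the apex gives $\sigma\rho\le\log\Lambda$, and Proposition 5.1.1 completes the proof. ∎

### 6.4 Maximally non-extractable mutual information

Zhang [Zha03] asked for a description of the pairs with $\mathcal E=\min\{a,b,c\}$. By [MR26b, Theorem C], if any positive error proportional to $H(XY)$ is allowed, the proportions $a:b:c$ of such pairs are dense among all proportions. For exact equality the set of proportions is smaller.

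**Corollary 6.4.1.** *Let $\bar a,\bar b,\bar c>0$. There is a nondegenerate pair with $a:b:c=\bar a:\bar b:\bar c$ and $\mathcal E=\min\{a,b,c\}$ if and only if $\bar c<\min\{\bar a,\bar b\}$.*

#### 6.4.2 Proof of Corollary 6.4.1

By Proposition 4.1.1, $\mathcal E<\min\{a,b\}$, so the condition is necessary.

Conversely, take a flag pair of order so large that $a/c=b/c<\min\{\bar a,\bar b\}/\bar c$. Adjoin independent private variables to $X$ and $Y$ to reach the required proportions. The shape, and hence the entanglement, is additive under independent sums [MR26b, Proposition 3.6.A]. A pair of independent variables has zero entanglement. So the new pair still has $\mathcal E=c$. ∎

## References

[AG76] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4 (1976).

[CC09] E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* 19 (2009).

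[Che+02] A. Chernov, An. Muchnik, A. Romashchenko, A. Shen, N. Vereshchagin. Upper semi-lattice of binary strings with the relation "x is simple conditional to y". *Theoret. Comput. Sci.* 271 (2002).

[Chr11] M. Christ. Extremizers of a Radon transform inequality. arXiv:1106.0719.

[Cîr07] V. Cîrtoaje. The equal variable method. *J. Inequal. Pure Appl. Math.* 8 (2007).

[Csi23] L. Csirmaz. A short proof of the Gács–Körner theorem. arXiv:2306.14718.

[Dro14] A. Drouot. Sharp constant for a k-plane transform inequality. *Anal. PDE* 7 (2014).

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963).

[Koh12] D. Koh. Sharp endpoint estimates for the X-ray transform and the Radon transform in finite fields. arXiv:1209.1215.

[Mat26] R. Matveev. Shapes and norms of random pairs. arXiv preprint, August 2026.

[MR26a] R. Matveev, A. Romashchenko. Spectral conditions for the Ingleton inequality. arXiv:2602.16536.

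[MR26b] R. Matveev, A. Romashchenko. Beyond mutual information: extension profiles and shape functions of random variable pairs. arXiv:2606.23849.

[Muc98] An. Muchnik. On common information. *Theoret. Comput. Sci.* 207 (1998).

[Raz11] I. Razenshteyn. Common information revisited. arXiv:1104.3207.

[Rys50] H. J. Ryser. A note on a combinatorial problem. *Proc. Amer. Math. Soc.* 1 (1950).

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).

[Zha03] Z. Zhang. On a new non-Shannon type information inequality. *Commun. Inf. Syst.* 3 (2003).

[ZY98] Z. Zhang, R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Trans. Inform. Theory* 44 (1998).
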